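# On the Size of MPNN + VN Needed to Approximate Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing neural network with a virtual node (MPNN + VN) is a common substitute for a graph transformer. Cai, Hy, Yu and Wang (2023) showed that it approximates self-attention on $n$ nodes with $d$ features using constant depth and width $O(n^d)$, and they conjectured a representation gap between the two models. Later multiset encodings reduce the width to $O(nd)$ if the MLPs are unrestricted. We determine the required *size*, meaning a common bound on layer dimensions and weight magnitudes, up to polynomial factors. The result covers every $n$, $d$, error $\varepsilon$ and depth $D$ above a constant, for real inputs and activations such as tanh, SiLU and GELU. For $n=d$ and $\varepsilon\ge e^{-d}$, the optimal size is

$$\exp\Theta\Big(\log d+\sqrt{\log d\cdot\log(1/\varepsilon)/D}\Big),$$

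and at higher accuracy it reaches $2^{\Theta(d)}$. We also show that $O(n^d)$ is the optimal total width, for any number of layers, among networks whose weight-norm product is $\varepsilon^{-o(1)}$.

## 1 Introduction

Graph transformers (GT) let every pair of nodes interact. MPNN + VN instead sends all global information through one shared vector. Cai et al. (2023) proved that this suffices to approximate a softmax attention layer arbitrarily well. Without a separability assumption on the features, their construction has width $O(n^d)$. Their Appendix C.1 conjectures a gap between the two models, like the exponential gap that Zweig and Bruna (2022) found for set networks with analytic activations.

Width alone cannot exhibit an exponential gap. Sum pooling of dimension $2nd+1$ can be injective on multisets (Amir et al., 2023), so that width suffices when the MLPs are free. We therefore ask: *how large is the smallest MPNN + VN once its MLPs and weights are counted?*

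Write $B_r=\binom{r+d}{d}$ and $N=nd\log(1/\varepsilon)$. The *gain* of a network is the product of its weight norms, defined in Section 3.

**Table 1.** Approximating one attention layer with error $\varepsilon$.

| | Layers | Total VN width | Cost |
|---|---|---|---|
| Theorem 4.3 | any | $<B_r$, where $2r+2\le n$ | gain $\Omega(\varepsilon^{-1/(6r)}/(nd))$ is necessary |
| Theorem 5.3 | 2 | $B_n=O(n^d)$ | size $(NB_n)^{O(1)}$ suffices at constant depth |
| Theorem 6.2 | 3 | $N^{O(1)}B_r$ | size $(NDB_r\varepsilon^{-1/(rD)})^{O(1)}$ suffices at depth $D$ |

- Reducing the width below a constant multiple of $n^d$ forces the gain to grow like a power of $1/\varepsilon$. With a constant number of layers, this remains true when the network also uses the edges of any bounded-degree graph.
- At width $O(n^d)$, gain polylogarithmic in $1/\varepsilon$ suffices. At smaller widths, a clustering construction attains the exponent $1/r$ up to a constant factor.
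- Together these results give the optimal size at every depth (Theorem 7.1). They prove the conjectured gap at high accuracy and identify the accuracy at which it begins.

## 2 Related Work

**Virtual nodes and attention.** Rosenbluth et al. (2024) show that the two models are incomparable when one network must serve all graph sizes. Our networks may depend on $n$ and $\varepsilon$. Marcoccia (2026) bounds the capacity of virtual nodes at finite precision. We use exact real arithmetic, and our lower bounds can be superpolynomial in $N$, the number of input bits that matter.

**Networks on sets.** The width $O(n^d)$ comes from the power sums used by Segol and Lipman (2020). Amir et al. (2023) and Wang et al. (2024) obtain polynomial width with unrestricted decoders. Wagstaff et al. (2022) and Syed et al. (2026) give width lower bounds in that setting. Chen et al. (2022) show that passing to symmetric generators can lose regularity.

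The closest work is Zweig and Bruna (2022). They construct an invariant function for which one-round analytic DeepSets needs width $n^{-2}\exp\Omega(\min(d,\sqrt n))$ on *complex* inputs. We borrow their idea of bounding the rank of a matrix of low-degree coefficients. Our bound concerns attention itself, real inputs and any number of rounds, and it reaches the exponent $\min(d,n)$. Theirs holds at constant error with arbitrary weights. The upper bounds above exclude such a statement for attention on real inputs.

**Tools.** Our constructions use expansions around cluster centers, as in the fast Gauss transform (Greengard and Strain, 1991). They also use a continuous version of superimposed codes (Kautz and Singleton, 1964), and composition to create high frequencies (Telgarsky, 2016).

## 3 Preliminaries

Throughout, $n\ge2$ and $0<\varepsilon\le1/3$. The input $X\in\mathbb R^{n\times d}$ has rows $x_i$. We write $x[l]$ for a coordinate and $|x|$ for the Euclidean norm. The product $x\cdot z$ is bilinear, also for complex vectors. Since $B_r$ counts the monomials of degree at most $r$,

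$$B_1=d+1,\qquad B_{r+r'}\le B_rB_{r'},\qquad 2^{\min(r,d)}\le B_r\le (d+r)^r/r!. \tag{1}$$

**Definition 3.1 (attention).** With $q_i=W_KW_Q^Tx_i$, let

$$\mathrm{Att}(X)_i=W_V^T\frac{Y_i}{Z_i},\qquad Y_i=\frac1n\sum_j e^{q_i\cdot x_j}x_j,\qquad Z_i=\frac1n\sum_je^{q_i\cdot x_j}.$$

### 3.1 MPNN Layer

We use the simplified heterogeneous layer of Cai et al. with mean pooling. A sum is obtained by multiplying by $n$.

**Definition 3.2 (MPNN + VN).** Start from $h_i^{(0)}=x_i$ and a constant $h_{\rm vn}^{(0)}$. For $k=1,\dots,L$, set

$$h_{\rm vn}^{(k)}=\gamma_{\rm vn}^{(k)}\Big(h_{\rm vn}^{(k-1)},\frac1n\sum_j\phi^{(k)}(h_{\rm vn}^{(k-1)},h_j^{(k-1)})\Big),\qquad h_i^{(k)}=\gamma_{\rm gn}^{(k)}(h_i^{(k-1)},h_{\rm vn}^{(k-1)}).$$

The output at node $i$ is $h_i^{(L)}$. Each $\gamma$ and $\phi$ is an MLP with activation $\sigma$ that begins and ends with an affine map.

### 3.2 Assumptions

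**AS1.** The input ranges over all $X$ with $|x_i|\le1$ for every $i$. The *error* of a network is its largest entrywise error on this set.

**AS2.** The matrices $W_Q,W_K,W_V$ have operator norm at most 1.

**AS3.** The activation $\sigma$ is not affine and is holomorphic near a strip $|\mathrm{Im}\,z|\le s$, where $0<s\le1$. On that strip, $|\sigma''(z)|\le Ce^{-c|\mathrm{Re}\,z|}$ for some $c,C>0$.

AS3 holds for tanh, sigmoid, softplus, SiLU and GELU. It implies $|\sigma'|\le\kappa$ on the strip for some $\kappa\ge1$. Unless a parameter is declared fixed, implicit constants depend only on $\sigma$.

**Definition 3.3 (cost).**

- The *total width* is $K=\sum_{k=1}^L\dim h_{\rm vn}^{(k)}$.
- The *depth* $D$ is the largest number of affine maps on a directed path, including those inside MLPs.
- The *size* $S$ is the largest dimension of a weight matrix or magnitude of a weight or bias.
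- The *gain* $\Gamma$ is the largest product of the factors $\max(1,\kappa\|W\|_{\infty\to\infty})$ over the weight matrices $W$ on a directed path.

Thus $K\le DS$ and $\Gamma\le(\kappa S^2)^D$.

## 4 MPNN + VN of Width $o(n^d)$ Needs Large Weights

In this section $W_Q=W_K=W_V=I$. Fix $r\ge1$ with $2r+2\le n$. Call the first $2r+2$ nodes *active*, and set all other features to zero. Let $y$ and $F$ be the first output coordinate at node 1 of attention and of the network, respectively.

Let $T(X)\in\mathbb R^K$ list all states of the virtual node. By Definition 3.2,

$$F(X)=g(x_1,T(X)),\qquad T\text{ is symmetric in the active rows}, \tag{2}$$

where $g$ and $T$ are real analytic. We extend them to complex arguments and place the features on two regular polygons. Symmetry then hides the first polygon from the virtual node up to order $r$, although node 1 still sees its own vertex.

**Lemma 4.1 (a missed coefficient).** For $1\le k\le r+1$ and $x,z\in\mathbb C^d$, put $\omega=e^{2\pi i/(r+1)}$, $\zeta=e^{2\pi i/k}$ and

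$$X_k(x,z)=(x,\omega x,\dots,\omega^rx,\ z,\zeta z,\dots,\zeta^{k-1}z,\ 0,\dots,0).$$

If (2) holds and $K<B_r$, then for some $k$ the Taylor series of $(F-y)\circ X_k$ at zero has a coefficient of total degree at most $2r+1$ and modulus at least $1/(n(d+r)^r)$.

*Proof.* Fix $k$. Work modulo monomials of $x$-degree above $r$ or $z$-degree above $k$.

The substitutions $x\mapsto\omega x$ and $z\mapsto\zeta z$ each permute the active rows. Every monomial of $T\circ X_k$ therefore has $x$-degree divisible by $r+1$ and $z$-degree divisible by $k$. Hence $T\circ X_k\equiv T(0)+t(z)$, where $t$ is homogeneous of degree $k$. Products of two components of $t$ vanish in the quotient, so

$$F\circ X_k\equiv g(x,T(0))+\sum_{l=1}^K p_l(x)\,t_l(z). \tag{3}$$

Here $p_l$ is the degree-$r$ Taylor polynomial of $\partial g/\partial T_l\,(\cdot,T(0))$. It does not depend on $k$.

Now consider attention. The first polygon contributes $\sum_j\omega^jx[1]e^{\omega^jx\cdot x}$ to the unnormalized numerator. This series begins in degree $2r+1$, so it vanishes in the quotient. The same polygon contributes $r+1$ to the denominator. The second polygon contributes $k\,z[1](x\cdot z)^{k-1}/(k-1)!$ to the numerator and $k+k(x\cdot z)^k/k!$ to the denominator. Each zero row adds 1 to the denominator. Thus

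$$y\circ X_k\equiv\frac kn\,\frac{z[1](x\cdot z)^{k-1}}{(k-1)!}. \tag{4}$$

For each multi-index $\beta$ with $|\beta|\le r$, take $k=|\beta|+1$, extract the coefficient of $z^{\beta+e_1}$, and multiply it by $n\beta!/k$. Applied to (4), this gives $x^\beta$. Applied to (3), it gives a polynomial in the span of $p_1,\dots,p_K$.

The coefficient vectors of the latter polynomials form a singular $B_r\times B_r$ matrix. Its difference from the identity has operator norm at least 1, and so has an entry of modulus at least $1/B_r$. Undoing the scaling gives a coefficient of modulus at least $1/(n\,r!\,B_r)$. Now apply (1). ∎

The next lemma transfers this obstruction to real inputs.

**Lemma 4.2 (real and complex error).** Let $E$ be holomorphic near the polydisc $\|Z\|_\infty\le\rho$. Suppose $|E|\le2$ on the polydisc and $|E|\le\varepsilon$ at its real points. Then $|E(Z)|\le\sqrt{2\varepsilon}$ whenever $\|Z\|_\infty\le\rho/4$.

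*Proof.* Consider $u(t)=E(\mathrm{Re}\,Z+t\,\mathrm{Im}\,Z)$ on the upper half of the disc $|t|\le3$. The harmonic function $\theta(t)=\frac2\pi\arg\frac{3+t}{3-t}$ equals 0 on the diameter and 1 on the arc. The maximum principle for $\log|u|$ gives $|u|\le\varepsilon^{1-\theta}2^\theta$. Finally, $u(i)=E(Z)$ and $\theta(i)=\frac4\pi\arctan\frac13<\frac12$. ∎

**Theorem 4.3.** Let $r\ge1$ and $2r+2\le n$. Every MPNN + VN of total width $K<B_r$ that approximates attention with identity matrices to error $\varepsilon$ has

$$\Gamma\ge\frac{s}{9nd}\,\varepsilon^{-1/(6r)}.$$

*Proof.* Set $\rho=s/(2\sqrt d\,\Gamma)$ and consider complex inputs with entries of modulus at most $\rho$. By induction through the network, every unit differs from its value at input zero by at most $\Gamma\rho\le s/2$. Indeed, the values at zero are real, so each preactivation remains in the strip where $\sigma$ is $\kappa$-Lipschitz. Mean pooling and concatenation do not increase the sup norm of a perturbation.

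Thus $F$ is holomorphic on this polydisc. Since $y(0)=0$, we have $|F|\le\varepsilon+1/2\le1$ there.

All attention scores on the polydisc have modulus at most $1/4$. Hence $y$ is holomorphic and $|y|\le e^{1/2}\rho/\cos(1/4)\le1$. The real points of the polydisc satisfy AS1, so Lemma 4.2 applies to $F-y$. Lemma 4.1 and Cauchy's estimate now give

$$\frac1{n(d+r)^r}\le\sqrt{2\varepsilon}\,(4/\rho)^{2r+1}.$$

Equivalently, $\varepsilon^{-1}\le2n^2(d+r)^{2r}(8\sqrt d\,\Gamma/s)^{4r+2}$. Take the $6r$-th root, using $4r+2\le6r$ and $d+r\le nd$. ∎

For example, when $n=d\ge8$ we have $2nd+1<B_3$. Every approximator of total width $2nd+1$ then needs gain $\Omega(\varepsilon^{-1/18}/d^2)$.

We next allow graph edges. Give $\gamma_{\rm gn}$ a third argument $\sum_{j\in\mathcal N(i)}\phi'(h_i,h_j)$, where $\phi'$ is an MLP. On a graph of maximum degree at most $\Delta\ge1$, count an extra factor $\Delta$ in the gain for each such sum.

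**Proposition 4.4.** There is $c(\Delta,L)>0$ such that Theorem 4.3 holds for these $L$-layer networks on every such graph, provided $2r+2\le c(\Delta,L)\,n$.

*Proof.* The number of isomorphism types of rooted radius-$2L$ balls is bounded in terms of $\Delta$ and $L$. So is the size of a radius-$4L$ ball. Greedy selection within the most frequent type gives $c(\Delta,L)n$ nodes whose radius-$2L$ balls are disjoint and isomorphic. Choose the active nodes among them.

Treat the earlier VN states as parameters. The state of a node is then determined by its radius-$L$ ball. The nodes within distance $L$ of an active node $i$ send the VN a total message that depends only on $x_i$ and these parameters. By the isomorphisms, this is the same function for every active $i$. Messages from all remaining nodes depend only on the parameters.

Induction over the layers gives (2), and the preceding proofs apply. ∎

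## 5 $O(1)$ Depth $O(n^d)$ Width MPNN + VN with Small Weights

For the upper bounds, we first allow each neuron its own smooth activation and then replace these activations by $\sigma$.

**Definition 5.1 ($P$-network).** Let $P\ge2$. A *$P$-gate* is a function on an interval in $[-P,P]$ that has a smooth extension $f$, supported in $[-2P,2P]$, with $\|f^{(k)}\|_\infty\le P^{k+1}(k!)^2$ for all $k\ge0$. A *$P$-network* is an MPNN + VN of size at most $P$ whose activations are $P$-gates. On inputs satisfying AS1, each preactivation must lie in the interval of its gate.

**Lemma 5.2 (replacing gates).** A $P$-network of depth $D$ can be approximated to error $\varepsilon/2$ by a $\sigma$-network with the same depth and total width, and with size $(PD\log(1/\varepsilon))^{O(1)}$.

Appendix A proves this lemma. It also constructs gates for all scalar operations used below. In particular, all monomials of degree at most $r$ on $[-1,1]^d$ can be computed at constant depth with $P=B_r^{O(1)}$.

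It suffices to compute $\hat Y_i,\hat Z_i$ with

$$|\hat Y_i-Y_i|\le\varepsilon/16,\qquad|\hat Z_i-Z_i|\le\varepsilon/16. \tag{5}$$

Indeed, $Z_i\in[1/e,e]$ and $|Y_i/Z_i|\le1$. Thus $\hat Z_i\in[1/4,3]$ and $|\hat Y_i/\hat Z_i-Y_i/Z_i|\le\varepsilon/2$. Lemma 5.2 uses the other half of the error.

**Theorem 5.3.** Under AS1–AS3, attention can be approximated to error $\varepsilon$ by a 2-layer MPNN + VN of constant depth, total width at most $B_n$ and size $(NB_n)^{O(1)}$.

*Proof.* The VN pools the monomials $x_j^\alpha$ with $1\le|\alpha|\le n$. We implement Newton's identities at each node, with a scaling that keeps all quantities small.

Fix a node with query $q$, and put $t_j=q\cdot x_j\in[-1,1]$. We need $\sum_jv_je^{t_j}$ for $v_j=1$ and for $v_j=x_j[l]$, $l\le d$. Let $R=\max(4,(n!)^{1/n})$. Then $R\ge n/e$. Since $(k!)^{1/k}$ is increasing,

$$k!/R^k\le1\quad(k\le n),\qquad R^k/k!\le e^4\quad(k\ge n). \tag{6}$$

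Define

$$b_k=\sum_j\frac{v_jt_j^k}{k!}=\sum_{|\alpha|=k}\frac{q^\alpha}{\alpha!}\sum_jv_jx_j^\alpha,\qquad a_k=\frac{k!}{R^k}b_k,$$

and write $\pi_k$ for $a_k$ when $v=1$. From the pooled moments, the node computes $a_k,b_k$ for $k<n$ and $\pi_k$ for $k\le n$. To obtain the later $a_k$, consider

$$Q(z)=\prod_j\Big(1-\frac{zt_j}R\Big),\qquad E(z)=\exp\Big(-\sum_{k=1}^n\frac{\pi_kz^k}k\Big),\qquad G(z)=\sum_j\frac{v_j}{1-zt_j/R}=\sum_{k\ge0}a_kz^k.$$

Since $\log Q=-\sum_{k\ge1}\pi_kz^k/k$, the polynomial $Q$ is the degree-$n$ truncation of $E$. Also, $GQ$ is a polynomial of degree less than $n$. On $|z|\le2$,

$$|\log E|,\ |\log Q|\le4n/R\le4e,\qquad |G|\le2n. \tag{7}$$

For an integer $J>n$, the node performs four steps.

1. Evaluate $E$ at the $J$-th roots of unity. Use the inverse discrete Fourier transform to estimate the coefficients of $Q$.
2. Convolve these with $a_0,\dots,a_{n-1}$, keeping degrees below $n$, to estimate $GQ$.
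3. Evaluate $(GQ)/Q$ at the same roots. Transform again to estimate $a_k$ for $n\le k<J$.
4. Return $\sum_{k<n}b_k+\sum_{n\le k<J}(R^k/k!)a_k$.

If a holomorphic function is bounded by $A$ on $|z|\le2$, its $k$-th coefficient is at most $A2^{-k}$. The transform adds coefficients whose indices agree modulo $J$, so it introduces error at most $2A2^{-J}$. The tail omitted in step 4 is $O(n2^{-J})$.

By (6) and (7), all weights and values in these steps are $J^{O(1)}$. Exponentials have bounded arguments, and divisors have modulus at least $e^{-4e}$. Each step is therefore $J^{O(1)}$-Lipschitz within distance $J^{-O(1)}$ of its exact inputs. The total error is $J^{O(1)}2^{-J}$, so some $J=O(n+\log(d/\varepsilon))$ gives (5).

Representing complex numbers as pairs gives a constant-depth $P$-network with $P=(NB_n)^{O(1)}$. Apply Lemma 5.2. ∎

**Corollary 5.4.** Fix $n\ge4$ and $d$. Let $K^*$ be the least total width that approximates every target in AS2 with gain $\varepsilon^{-o(1)}$ as $\varepsilon\to0$. Then

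$$B_{\lfloor n/2\rfloor-1}\le K^*\le B_n.$$

In particular, $K^*=\Theta(n^d)$ for fixed $d$.

*Proof.* Use Theorem 4.3 with $r=\lfloor n/2\rfloor-1$. The network in Theorem 5.3 has gain polylogarithmic in $1/\varepsilon$. ∎

## 6 Narrow MPNN + VN with Gain $\varepsilon^{-O(1/r)}$

We now group the features into clusters of radius $\delta\approx\varepsilon^{1/r}$ and expand the exponential to order $r$ within each cluster. The network then only has to resolve distances of order $\delta$.

The clusters come from the following lemma, proved in Appendix B. Write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$.

**Lemma 6.1 (isolation).** Let $0<\delta<1$, $\delta'=\delta/\sqrt{2n}$ and $\tau=1/(12n)$. There are $m=O(n^2d\log(nd/\delta))$ affine functions $\theta_a:\mathbb R^d\to\mathbb R$, with coefficients of magnitude at most $2\pi\sqrt d/\delta'$, that have the following property. For every $X$ in AS1 and every $j$, some $a$ satisfies

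$$\|\theta_a(x_j)\|\le2\tau,\qquad\|\theta_a(x_k)\|\ge7\tau\quad\text{whenever }|x_k-x_j|>\delta'.$$

**Theorem 6.2.** There is a constant $D_0$ such that, under AS1–AS3, the following holds for all $r\ge1$ and $D\ge D_0$. Attention can be approximated to error $\varepsilon$ by a 3-layer MPNN + VN of depth at most $D$, total width $N^{O(1)}B_r$ and size $(NDB_r\varepsilon^{-1/(rD)})^{O(1)}$.

*Proof.* Apply Lemma 6.1 with $\delta=(\varepsilon/48)^{1/r}$. Let $\mathrm{st}:\mathbb R\to[0,1]$ be the smooth step of Appendix A, which equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Define

$$\chi_a=1-\mathrm{st}\Big(\frac{1-\cos\theta_a}{4\tau^2}\Big),\qquad\psi_a=1-\mathrm{st}\Big(\frac{1-\cos\theta_a}{8\tau^2}\Big).$$

Since $\|\theta\|^2/5\le1-\cos\theta\le\|\theta\|^2/2$,

$$\|\theta_a\|\le2\tau\Rightarrow\chi_a=1,\qquad\chi_a>0\Rightarrow\psi_a=1,\qquad\|\theta_a\|\ge7\tau\Rightarrow\psi_a=0. \tag{8}$$

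**Layer 1: finding clusters.** The VN pools

$$\nu_a=\sum_j\psi_a(x_j),\qquad\nu_a'=\sum_j\psi_a(x_j)x_j,\qquad\nu_a''=\sum_j\psi_a(x_j)|x_j|^2.$$

It computes

$$c_a=\frac{\mathrm{st}(\nu_a)}{\nu_a}\nu_a',\qquad V_a=\nu_a''-\nu_a'\cdot c_a,\qquad g_a=1-\mathrm{st}(V_a/\delta^2),$$

with $c_a=0$ when $\nu_a=0$. Always $|c_a|\le1$, and $0\le V_a\le n$ by Cauchy–Schwarz. If $\nu_a\ge1$, then $c_a$ is the weighted mean and

$$V_a=\sum_k\psi_a(x_k)|x_k-c_a|^2=\min_c\sum_k\psi_a(x_k)|x_k-c|^2. \tag{9}$$

This has two consequences.

- If $g_a\chi_a(x_j)>0$, then $\psi_a(x_j)=1$ and $V_a<\delta^2$. By (9), $|x_j-c_a|<\delta$.
- For each $j$, the index $a$ from Lemma 6.1 has $\chi_a(x_j)=1$. Taking $c=x_j$ in (9) and using (8) gives $V_a\le n\delta'^2=\delta^2/2$. Hence $g_a=1$.

The weights

$$\lambda_{aj}=\frac{g_a\chi_a(x_j)}{\sum_bg_b\chi_b(x_j)}$$

therefore have denominators in $[1,m]$. They distribute each node among centers within distance $\delta$ of its feature.

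**Layer 2: local moments.** The VN retains the centers and pools

$$\mu_{a,\alpha}=\frac1n\sum_j\lambda_{aj}(x_j-c_a)^\alpha,\qquad|\alpha|\le r+1.$$

**Layer 3: evaluation.** A node with query $q$ computes

$$\hat Z=\sum_ae^{q\cdot c_a}\sum_{|\alpha|\le r}\frac{q^\alpha}{\alpha!}\mu_{a,\alpha},\qquad\hat Y[l]=\sum_ae^{q\cdot c_a}\sum_{|\alpha|\le r}\frac{q^\alpha}{\alpha!}\big(\mu_{a,\alpha+e_l}+c_a[l]\mu_{a,\alpha}\big).$$

These are $Z$ and $Y$ with each $e^{q\cdot x_j}$ replaced by a convex combination of its degree-$r$ Taylor expansions at nearby centers. Each expansion has error at most $e\delta^{r+1}/(r+1)!\le\varepsilon/16$. Thus (5) holds.

**Controlling the size.** Only $\cos\theta_a$ and $g_a$ involve weights that grow like a power of $1/\delta$. We spread these weights over $H=\lfloor D/6\rfloor$ stages. Let $M=\lceil\delta^{-2/H}\rceil\ge2$. The Chebyshev polynomial $T_M$ satisfies

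$$\cos\theta_a=T_M^{\circ H}\big(\cos(\theta_a/M^H)\big),$$

and $\theta_a/M^H$ has coefficients $O(\sqrt{nd})$.

For $g_a$, use

$$A(t)=\big(1-\mathrm{st}(Mt/2)\big)Mt+2\,\mathrm{st}(Mt/2).$$

For $t\ge0$, this equals $Mt$ if $Mt\le1$ and lies in $[1,2]$ otherwise. Hence $\mathrm{st}(A^{\circ H}(t))=\mathrm{st}(M^Ht)$. Apply this identity to $t=V_a/(\delta^2M^H)\in[0,n]$.

Finally, store $2^{-|\alpha|}\mu_{a,\alpha}$, so that monomials are evaluated on $[-1,1]^d$. The compensating weights in layer 3 are at most $2\cdot2^{|\alpha|}/\alpha!\le2\cdot2^{\min(r,d)}\le2B_r$.

The result is a $P$-network with $P=(NB_rM)^{O(1)}$ and total width $O(mB_{r+1})$. Its depth is $3H+O(1)$, which is at most $D$ when $D_0$ is large enough. Since $M=O(\varepsilon^{-24/(rD)})$, Lemma 5.2 completes the proof. ∎

## 7 Optimal Size of MPNN + VN at Every Depth

Let $S^*$ be the infimum of the sizes that suffice, at depth at most $D$, to approximate every target in AS2 to error $\varepsilon$. Enlarge $D_0$ to cover the depth in Theorem 5.3, and define

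$$\Psi=\min\Big\{B_n,\ \min_{r\ge1}\max\big(B_r,\ \varepsilon^{-1/(rD)}\big)\Big\}.$$

**Theorem 7.1.** Under AS1–AS3, there is $C=C(\sigma)$ such that for all $n\ge2$, $d\ge1$, $0<\varepsilon\le1/3$ and $D\ge D_0$,

$$\frac{\Psi^{1/12}}{CN}\ \le\ S^*\ \le\ (N\Psi)^C.$$

*Proof.* Let $D_1=\max(D_0,\lceil\log(1/\varepsilon)\rceil)$. If $D\ge D_1$, then $\Psi\le\max(d+1,e)$ and the lower bound is trivial. Theorem 6.2 with $r=1$ and depth $D_1$ gives the upper bound.

Otherwise $D=O(\log(1/\varepsilon))$, and the upper bound follows from Theorems 5.3 and 6.2. For the lower bound, take a network of size $S$ for the target with identity matrices. Let $r\ge1$ be least with $B_r>DS$. Then $K<B_r$, and (1) gives $B_r\le(d+1)DS=O(NS)$.

If $2r+2>n$, then $n\le3r$, so $\Psi\le B_n\le B_r^3=O((NS)^3)$.

If $2r+2\le n$, then Theorem 4.3 and $\Gamma\le(\kappa S^2)^D$ give

$$\varepsilon^{-1/(rD)}\le(9nd/s)^{6}(\kappa S^2)^6.$$

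In either case, $\Psi\le(CNS)^{12}$. ∎

**Corollary 7.2.** Let $n=d\to\infty$, $D\ge D_0$ and $\ell=\log(1/\varepsilon)$.

1. If $\ell\le d$, then $\log S^*=\Theta\big(\log d+\sqrt{\ell\log d/D}\big)$. In this range, size polynomial in $d$ is possible exactly when $D=\Omega(\ell/\log d)$.
2. If $D$ is fixed and $\ell=Dd^2$, then $S^*=2^{\Theta(d)}$.

*Proof.* In both cases $N=d^{O(1)}$.

For (1), put $r_*=\sqrt{\ell/(D\log d)}$. Taking $r=\lceil r_*\rceil$ gives $\log\Psi=O((1+r_*)\log d)$. If $r\le r_*$, then $\ell/(rD)\ge r_*\log d$. If $r\ge r_*$, which includes $r=n$, then for large $d$

$$B_r\ge(d/\lceil r_*\rceil)^{\lceil r_*\rceil}\ge d^{r_*/2}.$$

Thus $\log\Psi\ge\frac12r_*\log d$. Combine these estimates with Theorem 7.1 and the trivial bound $S^*\ge d$.

For (2), we have $\varepsilon^{-1/(rD)}\ge e^d$ when $r\le d$, and $B_r\ge2^d$ when $r\ge d$. Hence $2^d\le\Psi\le B_d\le4^d$. ∎

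By comparison, one GT layer computes the target exactly with $O(d^2)$ parameters. An MPNN on the complete graph, using the same activation $\sigma$, also needs only size $N^{O(1)}$ at constant depth: it sends the messages $e^{q_i\cdot x_j}(1,x_j)$, and the proof of Lemma 5.2 applies. The superpolynomial cost therefore comes from pooling through the virtual node.

## 8 Concluding Remarks

The width $O(n^d)$ of Cai et al. can be reduced in order only by letting the gain grow polynomially in $1/\varepsilon$. For $n=d$ and constant depth, the gap to GT is polynomial at inverse-polynomial error. It becomes superpolynomial beyond that accuracy and eventually exponential.

The lower bound concerns weight magnitudes rather than bit lengths, and it does not cover ReLU. It also uses inputs on which several nodes have nearly equal features, so it does not apply when positional encodings keep all nodes apart. The constants in the exponents, and the factor of about $2^d$ left in Corollary 5.4, remain open.

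## A Implementing Gates with MLPs

### A.1 Available Operations

Let $\mathrm{st}$ be the normalized antiderivative of the bump $\exp\big(-\frac1{t-1/2}-\frac1{1-t}\big)$ on $(1/2,1)$. This standard cutoff satisfies $\|\mathrm{st}^{(k)}\|_\infty\le C^{k+1}(k!)^2$.

Up to replacing $P$ by $P^{O(1)}$, the derivative bounds in Definition 5.1 are preserved by sums and products of two functions, and by affine substitutions with coefficients at most $P$. Cauchy's estimates give the same bounds near an interval for any function that is holomorphic and bounded by $P$ within distance $1/P$ of it. Multiplication by cutoffs made from $\mathrm{st}$ then gives compact support.

The following are therefore $P^{O(1)}$-gates:

- $t$, $t^2$, $\sin t$, $\cos t$ and $\mathrm{st}(t)$ on $[-P,P]$;
- $e^t$ on a fixed bounded interval, and $1/t$ on $[1/P,P]$;
- $\mathrm{st}(t)/t$ and the function $A$ of Section 6 on $[0,P]$, for $M\le P$;
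- $t^k$ and $T_k$ on $[-1,1]$, for $k\le P$.

For the last item, Markov's inequality bounds the $j$-th derivative by $k^{2j}$. These polynomials are thus bounded by $e$ within distance $k^{-2}$ of $[-1,1]$.

Identity gates carry values forward, and squares give products of two values. A monomial of degree at most $r$ on $[-1,1]^d$ is a product of $k\le\min(r,d)$ coordinate powers $u_1,\dots,u_k\in[-1,1]$. Polarization gives

$$u_1\cdots u_k=\frac{k^k}{2^kk!}\sum_{\xi\in\{\pm1\}^k}\xi_1\cdots\xi_k\Big(\frac{\xi\cdot u}k\Big)^k.$$

The prefactor and the number of terms are both at most $2^k\le B_r$. This computes all such monomials at constant depth with $P=B_r^{O(1)}$.

### A.2 Controlling Error

*Proof of Lemma 5.2.* We use the classical route through Fourier series and keep track of the weights. Let $0<\eta\le1/3$.

**Exponentials.** Put

$$\tilde\sigma(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\int_{-1}^1(1-|u|)\sigma''(t+u)\,du.$$

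By AS3, $\tilde\sigma$ decays exponentially on the strip. Shifting the contour shows that its Fourier transform $\Phi$ satisfies $|\Phi(\xi)|=O(e^{-s|\xi|})$. The transform of $\sigma''$ is continuous and not identically zero, and that of the hat function has isolated zeros. We can therefore fix $\omega>0$ with $\Phi(\omega)\ne0$.

For $0<h\le1$, Poisson summation gives, uniformly in real $t$,

$$h\sum_{k\in\mathbb Z}e^{i\omega kh}\tilde\sigma(t-kh)=\Phi(\omega)e^{i\omega t}+O(e^{-2\pi s/h}).$$

Choose $1/h=C\log(1/\eta)$ and keep the terms with $|kh|\le R+C\log(1/\eta)$. For large $C$, this approximates $e^{i\omega t}$ to error $\eta$ on $[-R,R]$. The number of translates of $\sigma$, their shifts and their coefficients are polynomially bounded in $R$ and $\log(1/\eta)$. Rescaling $t$ gives other frequencies.

**One gate.** Expand the extension of a $P$-gate in a Fourier series of period $4P$. Integrating by parts $k$ times bounds its coefficient at frequency $\xi\neq0$ by $P(Pk^2/|\xi|)^k$. With $k=\lfloor\sqrt{|\xi|/(eP)}\rfloor$, this is at most

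$$eP\exp\big(-\sqrt{|\xi|/(eP)}\big).$$

Thus the first $(P\log(1/\eta))^{O(1)}$ frequencies give error $\eta/2$. Approximate each as above, dividing the remaining error among the terms, and take real parts. This gives a one-hidden-layer $\sigma$-network of size $(P\log(1/\eta))^{O(1)}$ with error $\eta$ on $[-2P,2P]$.

**The whole network.** Replace every gate in this way, and merge the new affine maps into the adjacent ones. The depth and total width do not change.

Each original affine map and each extended gate is $P^2$-Lipschitz in the sup norm. Mean pooling is 1-Lipschitz. Take $\eta=\varepsilon P^{-5D}/2$. By induction, every intermediate error is at most $DP^{4D}\eta\le\varepsilon/2$. In particular, all perturbed gate arguments remain in $[-2P,2P]$, where the replacements are valid. The resulting size is $(PD\log(1/\varepsilon))^{O(1)}$. ∎

## B Isolating a Node

*Proof of Lemma 6.1.* Put $U=2\pi\sqrt d/\delta'$. Draw $\theta(x)=u\cdot x+b$, with $u$ uniform in $[-U,U]^d$ and $b$ independently uniform in $[0,2\pi]$.

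Fix $X$ and $j$. If $|x_k-x_j|\ge\delta'/2$, some coordinate of this difference has magnitude at least $\delta'/(2\sqrt d)$. Conditional on the other coordinates of $u$, the variable $u\cdot(x_k-x_j)$ is uniform on an interval of length at least $2\pi$. Its density modulo $2\pi$ is therefore at most $1/\pi$, and

$$\Pr\big[\|u\cdot(x_k-x_j)\|\le9\tau\big]\le18\tau/\pi<1/(2n).$$

Conditional on $u$, the event $\|\theta(x_j)\|\le\tau$ has probability $\tau/\pi$. Hence, with probability at least $\tau/(2\pi)$,

$$\|\theta(x_j)\|\le\tau,\qquad\|\theta(x_k)\|\ge8\tau\quad\text{whenever }|x_k-x_j|\ge\delta'/2. \tag{10}$$

Take a $\xi$-net of the unit ball with $\xi=\tau/(U\sqrt d)\le\delta'/4$ and at most $(3/\xi)^d$ points. There are at most $n(3/\xi)^{nd}$ pairs $(X,j)$ with all rows in the net. By a union bound, some choice of

$$m=O\big(\tau^{-1}nd\log(3/\xi)\big)=O\big(n^2d\log(nd/\delta)\big)$$

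draws contains a function satisfying (10) for every such pair.

For an arbitrary $X$, round each row to the net. This changes each phase by at most $\tau$. Rows at distance greater than $\delta'$ remain at distance at least $\delta'/2$. Applying (10) to the rounded input proves the lemma. ∎
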